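# The Minimax Constraint Violation of Byzantine-Robust Federated Bilevel Optimization with an Over-Parameterized Least-Squares Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for federated bilevel optimization with Byzantine nodes have been obtained under a Polyak-Łojasiewicz (PL) inequality at the lower level, an assumption motivated by over-parameterized models. We determine how small the lower-level constraint violation can be made for such models. The $G$ good nodes hold least-squares losses, possibly nonlinear, each initially at most $\Gamma$. Their joint tangent kernel has spectrum in a known interval $[\mu,L]$ near the initialization. Let $\kappa=L/\mu$. With $1\le B<G$ Byzantine nodes, we show that the minimax violation is

$$\Gamma\left(\frac{\kappa-1}{\kappa+1}+\Theta\left(\min\left\{\sqrt{\frac{B}{\kappa G}},\ \frac1\kappa\right\}\right)\right)^2 .$$

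Thus, although the good data can be fitted exactly, one Byzantine node limits every algorithm to the worst-case guarantee of *one step of gradient descent*. We also give ① a Hessian-free lower-level solver that attains this bound, ② a formula for the violation that one Byzantine node can force on any given linear data set, once further good nodes are suitably added, and ③ a proof that the square is the critical power of the residual for this phenomenon.

## 1 Introduction

In federated bilevel optimization, a server minimizes an upper-level objective over the minimizers of a lower-level objective, and both are averages over many nodes. Some nodes may be Byzantine and send arbitrary messages. Maralappanavar & Bharath (TMLR) proposed a first-order penalty method, Rob-FedBOB, for this problem. They measured feasibility by the *average constraint violation*, which is the lower-level optimality gap averaged over the iterates.

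For a large penalty, their bound retains a term of order $\alpha\zeta_g^2/\mu_g$ (Theorem 2 and equation 53 there). Here $\alpha$ is the fraction of Byzantine nodes, $\zeta_g^2$ bounds the heterogeneity of the lower-level gradients, and $\mu_g$ is the PL constant. They motivate the PL assumption by over-parameterized neural networks.

One might expect this bound to be far from tight for such networks. All good nodes share a minimizer, so their objectives do not conflict. Moreover, the factor $\alpha$ suggests that one attacker among very many nodes should be harmless. This raises the following question.

> Q: *If the lower level is over-parameterized, can some algorithm make the constraint violation vanish, at least as the fraction of Byzantine nodes tends to zero?*

For least-squares losses, the answer is no whenever $\kappa>1$, and we identify the limit exactly.

**Challenges:** The standard lower bounds use good nodes that have no common minimizer. Here the good nodes must have linearly independent, well-conditioned constraints in every scenario that the server cannot rule out. On the algorithmic side, the good gradients may be orthogonal. Their spread then exceeds the norm of their mean by a factor of about $\sqrt G$, and variance-based aggregation guarantees give nothing. Finally, a nonlinear model needs many small steps, during which individual residuals can grow large.

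**Contribution:** We assume the kernel and initial-loss bounds of Sec. 2.1.

① We prove matching bounds on the minimax violation (Theorems 1 and 2). Its limit as $B/G\to0$ is exactly $\Gamma\big(\frac{\kappa-1}{\kappa+1}\big)^2$, and the correction is determined up to an absolute constant. The lower bound holds for all randomized protocols, already for linear regression with one sample per node. The upper bound covers nonlinear models with a Lipschitz Jacobian.

② For linear models, we replace the worst-case constant by an explicit function of the kernel and the labels (Theorem 3). Any data set can be extended by further good nodes so that one Byzantine node forces this value. The value is exact when the original nodes are trusted and the added nodes are fitted initially. We also give an approximate converse without trusted nodes.

③ We measure the violation by the $s$-th power of the residual (Theorem 4). For fixed $\kappa>1$ and $B/G\to0$, the normalized minimax value tends to $0$ for $1\le s<2$, to $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ for $s=2$, and to $1$ for $s>2$.

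Our results concern the violation alone. The lower bounds apply whatever an algorithm does at the upper level. The upper bounds keep the upper-level variable fixed and make no stationarity claim.

### 1.1 Related Work

**Robust Federated Learning:** Karimireddy et al. (2022) proved the error floor $\Omega(\alpha\zeta^2)$ under bounded heterogeneity. Later tight analyses include Shi et al. (2025) and Ruan et al. (2026). Exact recovery is possible under redundancy (Gupta & Vaidya, 2020), which independent constraints do not have. Our lower bounds use the indistinguishability argument common in this literature.

The closest results allow the heterogeneity to grow as $\beta^2\|\nabla g\|^2$. Karimireddy et al. (2022, Theorem IV) use this condition as a model of over-parameterization and obtain exact convergence for $\alpha=\mathcal O(1/\beta^2)$. Allouah et al. (2023) show that, with an additive constant also allowed, this class breaks down at $\alpha=1/(2+\beta^2)$. For an over-parameterized linear model, some parameter fits all nodes but one, which forces $\beta^2\ge G-1$. A single Byzantine node therefore already reaches that breakdown point. This does not decide what is possible under a kernel condition. For example, our minimax value tends to zero when $\kappa=1$.

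**Federated Bilevel Optimization:** Abbas et al. (2024) treat Byzantine nodes with a strongly convex lower level. Maralappanavar & Bharath (TMLR) treat the PL case through the penalty formulation of Shen & Chen (2023). We keep their notion of violation. We replace their Lipschitz, PL and heterogeneity assumptions by the kernel condition from which Liu et al. (2022) derive the PL inequality for wide networks.

**Tools:** Our aggregator is an uncentered form of the convex program for robust mean estimation (Diakonikolas et al., 2016; Steinhardt et al., 2018). Spectral methods of this kind were used in Byzantine optimization by Su & Xu (2019) and Data & Diggavi (2021). The factor $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ is the classical one-step contraction of Kantorovich (1948). The block matrix in Lemma 3 is the dilation of Halmos (1950).

## 2 Problem Statement

There are $N=G+B$ nodes, divided into an unknown good set $\mathcal G$ of size $G$ and a Byzantine set $\mathcal B$ of size $B$, where $1\le B<G$. The problem is

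$$\min_{\mathbf x,\mathbf y}\ \frac1G\sum_{k\in\mathcal G}f_k(\mathbf x,\mathbf y)\quad\text{subject to}\quad \mathbf y\in\arg\min_{\mathbf y'} g(\mathbf x,\mathbf y'),\qquad g:=\frac1G\sum_{k\in\mathcal G}g_k .$$

We take $g_k=\frac12\|\mathbf r_k\|^2$, where $\mathbf r_k(\mathbf x,\mathbf y)$ lists the prediction errors on the samples of node $k$. The violation at a point, and along a run of $R$ iterates, is

$$p(\mathbf x,\mathbf y):=g(\mathbf x,\mathbf y)-\inf_{\mathbf y'}g(\mathbf x,\mathbf y'),\qquad \mathtt{Viol}_R:=\sum_{i=0}^{R-1}p(\mathbf x_i,\mathbf y_i).$$

An *algorithm* is any randomized protocol between the server and the nodes. The server knows $G$, $B$, a starting point $(\mathbf x_0,\mathbf y_0)$ and the constants in the assumptions below. Rounds, computation and messages are unrestricted, so a node may send all of its data. We study

$$V:=\inf_{\text{algorithms}}\ \sup_{\text{instances, attacks}}\ \mathbb E\,p(\hat{\mathbf x},\hat{\mathbf y}),$$

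where $(\hat{\mathbf x},\hat{\mathbf y})$ is the output. The supremum covers instances of any dimension that satisfy Assumptions 1–3.

### 2.1 Preliminaries

Let $\mathbf r(\mathbf y)$ be the stacked vector $(\mathbf r_k(\mathbf x_0,\mathbf y))_{k\in\mathcal G}$. Let $J(\mathbf y)$ be its Jacobian, with row blocks $J_k(\mathbf y)$. Write $\mathbf r^0:=\mathbf r(\mathbf y_0)$.

**Assumption 1.** *(Initial loss): $g_k(\mathbf x_0,\mathbf y_0)\le\Gamma$ for all $k\in\mathcal G$. Equivalently, $\|\mathbf r_k^0\|\le\rho:=\sqrt{2\Gamma}$.*

**Assumption 2.** *(Tangent kernel): For some $0<\mu\le L$, we have $\mu I\preceq J(\mathbf y)J(\mathbf y)^\top\preceq LI$ on the ball $\mathcal Y:=\{\mathbf y:\|\mathbf y-\mathbf y_0\|\le\rho\sqrt{G/\mu}\}$.*

**Assumption 3.** *(Smoothness): $J$ is $L_J$-Lipschitz on $\mathcal Y$ in the operator norm.*

An instance is *linear* if its residuals are affine in $\mathbf y$ and independent of $\mathbf x$. All our hard instances are linear, so they satisfy the kernel bounds everywhere, with $L_J=0$.

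We set $\kappa:=L/\mu$ and $a:=B/G$, and define $\theta,\varphi\in[0,\pi/2)$ by

$$\sin\theta=\frac{\kappa-1}{\kappa+1},\qquad \cos\theta=\frac{2\sqrt\kappa}{\kappa+1},\qquad \sin\varphi=\sqrt a .$$

On a linear instance without Byzantine nodes, one gradient step of size $2/(L+\mu)$ on $\sum_kg_k$ multiplies the violation by $\sin^2\theta$ in the worst case.

> **Lemma 1.** *Under Assumptions 1–3, $\mathbf r$ vanishes at some point of $\mathcal Y$, so $p(\mathbf x_0,\cdot)=g(\mathbf x_0,\cdot)$. On $\{\mathbf x_0\}\times\mathcal Y$, we have $\|\nabla_{\mathbf y}g_k\|^2\ge2\mu g_k$, $\|\nabla_{\mathbf y}g\|^2\ge(2\mu/G)g$, and*
> $$\frac1G\sum_{k\in\mathcal G}\|\nabla_{\mathbf y}g_k-\nabla_{\mathbf y}g\|^2\ge2\mu\Big(1-\frac\kappa G\Big)g .$$

*Proof:* See Sec. B in the Appendix. □

Both PL inequalities assumed for Rob-FedBOB therefore hold on $\mathcal Y$, with $\mu_g=2\mu/G$. However, for $G\ge2\kappa$ the lemma gives $\alpha\zeta_g^2/\mu_g\ge\frac B4\,p(\mathbf x_0,\mathbf y_0)$. The small PL constant cancels the small factor $\alpha$.

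## 3 Algorithm Design

Rob-FedBOB uses an $(\alpha,c)$-robust aggregator, whose squared error is at most $c\alpha$ times a bound on the squared pairwise distances of the good inputs. This property cannot ensure progress here. For orthonormal good gradients, the permitted squared error is $2cB/N$, while their mean has squared norm $1/G$. Hence the output $\mathbf 0$ is admissible once $cB\ge1$. We use a spectral rule instead.

**Definition 1.** *(Spectral aggregator): Given $\mathbf u_1,\dots,\mathbf u_N$, choose any $w\in[0,1]^N$ such that*

$$\sum_{k}w_k=G,\qquad \sum_kw_k\mathbf u_k\mathbf u_k^\top\preceq\rho^2L\,I, \tag{1}$$

*and return $\mathtt{SAgg}(\mathbf u_1,\dots,\mathbf u_N):=\sum_kw_k\mathbf u_k$.*

Finding $w$ is a semidefinite feasibility problem.

### 3.1 Frozen Residual Descent

The gradient of $g_k$ is $J_k(\mathbf y)^\top\mathbf r_k(\mathbf y)$. Our algorithm updates the Jacobian but keeps the *initial* residual. Node $k$ thus sends the gradient of $\mathbf y\mapsto\langle\mathbf r_k^0,\mathbf r_k(\mathbf y)\rangle$, which costs one backward pass. This keeps (1) feasible even if some residuals grow.

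> **Lemma 2.** *Suppose Assumptions 1 and 2 hold, $\mathbf y\in\mathcal Y$, and $\mathbf u_k=J_k(\mathbf y)^\top\mathbf r_k^0$ for all $k\in\mathcal G$. Then (1) is feasible, and the output $\hat{\mathbf u}$ of $\mathtt{SAgg}$ satisfies*
> $$\|\hat{\mathbf u}\|\le\rho\sqrt{LG},\qquad \|\hat{\mathbf u}-J(\mathbf y)^\top\mathbf r^0\|\le2\rho\sqrt{LB}.$$

*Proof:* See Sec. B in the Appendix. □

---

**Algorithm 1** Frozen Residual Descent

1. **Set** $\varepsilon=\sqrt{8a}$. **If** $\sin\theta+\varepsilon\cos\theta\ge1$, **output** $\hat{\mathbf y}=\mathbf y_0$ and stop.
2. **Set** $\eta=\frac{2}{L+\mu}\sqrt{1-\varepsilon\tan\theta}$.
3. **For** $t=0,\dots,T-1$:
   - The server broadcasts $\mathbf y_t$.
   - Each good node sends $\mathbf u_k=J_k(\mathbf y_t)^\top\mathbf r_k^0$.
   - The server sets $\mathbf y_{t+1}=\mathbf y_t-\frac\eta T\,\mathtt{SAgg}(\mathbf u_1,\dots,\mathbf u_N)$.
4. **Output** $\hat{\mathbf y}=\mathbf y_T$.

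---

### 3.2 Violation Analysis

We begin with the guarantee for Algorithm 1.

> **Theorem 1.** *Under Assumptions 1–3 and any attack, Algorithm 1 satisfies*
> $$\sqrt{\frac{p(\mathbf x_0,\hat{\mathbf y})}{\Gamma}}\le\min\big\{1,\ \sin\theta+\sqrt{8a}\cos\theta\big\}+\frac{2L_J\rho\sqrt G}{LT}.$$

*Proof:* See Sec. C in the Appendix. □

For a linear instance, $T=1$ suffices, and the algorithm takes a single robust gradient step. The next theorem shows that further effort can improve only the term that depends on $a$.

> **Theorem 2.** *For every algorithm, there is a linear instance satisfying Assumptions 1–3, with one sample per node, on which*
> $$\mathbb E\,p(\hat{\mathbf x},\hat{\mathbf y})\ge\Gamma\sin^2\big(\min\{\theta+\varphi,\ \pi/2\}\big).$$
> *The same statement holds for $\mathbb E\,\mathtt{Viol}_R/R$, for every $R$. The Byzantine nodes only need to follow the protocol on fixed false data.*

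*Proof:* See Sec. D in the Appendix. □

In particular, no improvement on $\Gamma$ can be guaranteed once $B/G\ge4\kappa/(\kappa+1)^2$. The two theorems give our main result.

> **Corollary 1.** *Let $\Delta:=\min\{\sqrt{a/\kappa},\,1/\kappa\}$. For all $\kappa\ge1$ and $1\le B<G$,*
> $$\frac{\kappa-1}{\kappa+1}+\frac\Delta2\ \le\ \sqrt{\frac V\Gamma}\ \le\ \frac{\kappa-1}{\kappa+1}+6\Delta .$$

*Proof:* See Sec. D in the Appendix. □

Without Byzantine nodes, Lemma 1 gives zero violation. The whole jump to $\Gamma\sin^2\theta$ is therefore caused by the first Byzantine node.

**Dependence on the data:** The obstruction can be attached to any linear data set. Let $\mathcal S$ be a set of nodes with linear residuals that satisfy Assumption 1, and whose kernel $K_{\mathcal S}=J_{\mathcal S}J_{\mathcal S}^\top$ has spectrum in $[\mu,L]$. Define

$$\Psi(\mathcal S):=\frac1{2G}\,(\mathbf r^0_{\mathcal S})^\top\psi(K_{\mathcal S})\,\mathbf r^0_{\mathcal S},\qquad \psi(z):=1-\frac{z^2}{(L+\mu)z-L\mu},$$

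with $\Psi(\emptyset)=0$.

> **Theorem 3.** *Consider linear instances satisfying Assumptions 1–3.*
>
> *(i) Fix any such $\mathcal S$ with $1\le|\mathcal S|<G$, and any algorithm. One can add parameters and $G-|\mathcal S|$ good nodes, each holding one sample fitted at $\mathbf y_0$, so that one active Byzantine node forces $\mathbb E\,p\ge\Psi(\mathcal S)$. This holds even if the server is told that $\mathcal S\subseteq\mathcal G$.*
>
> *(ii) If the server is told that $\mathcal S\subseteq\mathcal G$, and the other good nodes are fitted at $\mathbf y_0$, then it can guarantee $p\le\Psi(\mathcal S)$.*
>
> *(iii) Without such information, there is an algorithm, not necessarily efficient, which on every instance and under every attack achieves*
> $$\sqrt p\le\sqrt{\Psi(\mathcal S)}+8\kappa a^{1/4}\sqrt\Gamma$$
> *for some $\mathcal S\subsetneq\mathcal G$ with $|\mathcal G\setminus\mathcal S|\le4\sqrt a\,G$.*

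*Proof:* See Sec. E in the Appendix. □

To interpret (i), suppose $K_{\mathcal S}\succeq2\mu I$. Then $\psi(z)\ge1-2z/L$ on its spectrum, and so

$$p(\mathbf x_0,\mathbf y_0)-\Psi(\mathcal S)\le2\cdot\frac{\|J_{\mathcal S}^\top\mathbf r^0_{\mathcal S}\|^2}{2LG}.$$

The fraction on the right is the decrease that the descent lemma promises for one step of size $1/L$. On any such data set, no algorithm can guarantee more than twice this amount over its entire run.

**Dependence on the loss:** The hard instances exploit the fact that a single good node can suffer a residual of order $\rho\sqrt G$. To isolate this effect, let $V_s$ be the minimax value when $p$ is replaced by

$$p_s:=\frac1G\sum_{k\in\mathcal G}\big(\|\mathbf r_k\|/\rho\big)^s,\qquad s\ge1 .$$

> **Theorem 4.** *For $1\le s<2$, we have $V_s\le4\min\{1,\kappa^{s/2}a^{1-s/2}\}$. If also $\kappa\ge2$ and $a\le1/2$, then $V_s\ge\frac1{128}\min\{1,\kappa^{s/2}a^{1-s/2}\}$. For fixed $s\ge1$ and $\kappa>1$, as $a\to0$,*
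> $$V_s\longrightarrow\begin{cases}0,&s<2,\\ \big(\frac{\kappa-1}{\kappa+1}\big)^2,&s=2,\\ 1,&s>2.\end{cases}$$

*Proof:* See Sec. F in the Appendix. □

The upper bound for $s<2$ uses exhaustive search. The critical case $s=2$ is the one in which the loss satisfies the PL inequality of Lemma 1.

### 3.3 Proof Sketch of Theorem 2

Take $B=1$. All but two nodes hold orthogonal samples. The remaining two samples share a component along the direction in which the others pull the model. In one extra coordinate, they have opposite signs.

Either of the two samples can be fitted together with all the others by using the extra coordinate. The server does not know which one is good, so moving in that coordinate cannot help on average. Progress on the orthogonal samples must then be paid for by the loss of the remaining good node. Choosing the shared component as large as the kernel bounds allow gives the angle $\theta$. The initial residuals of the two nodes add the angle $\varphi$.

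## 4 Numerical Illustration

The table evaluates our formulas for one Byzantine node and $G=10^4$ good nodes, in units of $\Gamma$. It involves no simulation. The last column is a lower bound for any algorithm that fits the $G-1$ orthogonal samples of the hard instance exactly (Sec. D).

| $\kappa$ | Lower bound on $V$ | Upper bound on $V$ | Fitting the orthogonal samples |
|---|---|---|---|
| 4 | 0.369 | 0.388 | 0.56 |
| 9 | 0.649 | 0.668 | 1.77 |
| 49 | 0.926 | 0.937 | 11.75 |

For $\kappa=9$, fitting those samples is already worse than not training at all.

## 5 Conclusion

For an over-parameterized least-squares lower level with $\kappa>1$, the worst-case constraint violation cannot be made to vanish with the Byzantine fraction. Its limit is the contraction factor of one gradient step times the initial-loss bound, and a Hessian-free method attains it. We have not determined the exact constant in the correction term. We also leave open which upper-level guarantees are compatible with the optimal violation.

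## A Appendix

### A.1 Useful Lemma

> **Lemma 3.** *Let $K$ be symmetric with spectrum in $[\mu,L]$. Put $Q:=(L+\mu)K-L\mu I$ and $D:=Q-K^2$. Then $D\succeq0$ and $\mu^2I\preceq Q\preceq L^2I$. Moreover, every eigenvalue of*
> $$\begin{pmatrix}K&D^{1/2}\\ D^{1/2}&(L+\mu)I-K\end{pmatrix}$$
> *equals $\mu$ or $L$.*

*Proof:* Diagonalize $K$. An eigenvalue $z$ gives the eigenvalue $(L-z)(z-\mu)\ge0$ of $D$. It gives the eigenvalue $(L+\mu)z-L\mu\in[\mu^2,L^2]$ of $Q$. The block matrix splits into $2\times2$ blocks with trace $L+\mu$ and determinant $z(L+\mu-z)-(L-z)(z-\mu)=L\mu$. □

## B Proof of Lemma 1 and Lemma 2

**Lemma 1.** The vector field $-J^\top(JJ^\top)^{-1}\mathbf r^0$ is continuous on $\mathcal Y$. Its norm is at most $\|\mathbf r^0\|/\sqrt\mu$, which is at most the radius of $\mathcal Y$. By Peano's theorem, it has an integral curve $\mathbf y(t)\in\mathcal Y$, $t\in[0,1]$, starting at $\mathbf y_0$. Along this curve $\mathbf r(\mathbf y(t))=(1-t)\mathbf r^0$, so $\mathbf r(\mathbf y(1))=\mathbf 0$.

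Since $J_kJ_k^\top$ is a principal submatrix of $JJ^\top$, we have $\|J_k^\top\mathbf r_k\|^2\ge2\mu g_k$. Next, $\|\nabla_{\mathbf y}g\|^2=\|J^\top\mathbf r\|^2/G^2$ lies between $2\mu g/G$ and $2Lg/G$. The variance equals $\frac1G\sum_k\|\nabla_{\mathbf y}g_k\|^2-\|\nabla_{\mathbf y}g\|^2$, which is at least $2\mu g-2Lg/G$. □

**Lemma 2.** For a unit vector $\mathbf v$,

$$\sum_{k\in\mathcal G}\langle\mathbf u_k,\mathbf v\rangle^2=\sum_{k\in\mathcal G}\langle\mathbf r_k^0,J_k\mathbf v\rangle^2\le\rho^2\|J\mathbf v\|^2\le\rho^2L. \tag{2}$$

Hence the indicator vector of $\mathcal G$ satisfies (1). For any feasible $w$, Cauchy–Schwarz and (1) give $|\langle\hat{\mathbf u},\mathbf v\rangle|\le\rho\sqrt{LG}$. Finally,

$$\hat{\mathbf u}-J^\top\mathbf r^0=\sum_{k\in\mathcal B}w_k\mathbf u_k-\sum_{k\in\mathcal G}(1-w_k)\mathbf u_k,\qquad \sum_{k\in\mathcal B}w_k=\sum_{k\in\mathcal G}(1-w_k)\le B .$$

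By Cauchy–Schwarz, each of the two vector sums has norm at most $\rho\sqrt{LB}$. The first bound uses (1), and the second uses (2). □

## C Proof of Theorem 1

If the algorithm stops in line 1, the claim follows from Assumption 1. Otherwise, put $X:=\varepsilon\tan\theta$. Since $\varepsilon\cos\theta<1-\sin\theta$, we have $X\le\sin\theta/(1+\sin\theta)<1$. Thus $\tau:=\sqrt{1-X}\in(0,1]$, and

$$\eta=\frac{2\tau}{L+\mu}\le\min\Big\{\frac2L,\ \frac1{\sqrt{L\mu}}\Big\}.$$

By Lemma 2 and induction, each step has length at most $\eta\rho\sqrt{LG}/T\le\rho\sqrt{G/\mu}/T$. All iterates therefore lie in $\mathcal Y$.

Write $J_{(t)}:=J(\mathbf y_t)$, and write the aggregate in round $t$ as $J_{(t)}^\top\mathbf r^0+\mathbf e_t$. The average kernel $\bar K:=\frac1T\sum_tJ_{(t)}J_{(t)}^\top$ has spectrum in $[\mu,L]$. Summing the first-order expansions of $\mathbf r$ gives

$$\mathbf r(\mathbf y_T)=(I-\eta\bar K)\mathbf r^0-\frac\eta T\sum_tJ_{(t)}\mathbf e_t+\mathbf d, \tag{3}$$

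where Assumption 3 bounds the remainder by

$$\|\mathbf d\|\le T\,\frac{L_J}2\Big(\frac{\eta\rho\sqrt{LG}}T\Big)^2\le\frac{2L_J\rho^2G}{LT}.$$

Fix a unit vector $\mathbf v$, and set $z:=\mathbf v^\top\bar K\mathbf v$ and $A:=\|(I-\eta\bar K)\mathbf v\|$. Jensen's inequality gives $\frac1T\sum_t\|J_{(t)}^\top\mathbf v\|\le\sqrt z$. Using (3), Lemma 2, $\|\mathbf r^0\|\le\rho\sqrt G$ and $\eta L\le2$, we obtain

$$\frac{\langle\mathbf v,\mathbf r(\mathbf y_T)-\mathbf d\rangle}{\rho\sqrt G}\le A+2\eta\sqrt{zLa}\le A+\varepsilon\sqrt{\eta z}. \tag{4}$$

Lemma 3 gives $\bar K^2\preceq(L+\mu)\bar K-L\mu I$. Since $\eta^2L\mu=\tau^2\cos^2\theta$,

$$A^2\le1-2\eta z+\eta^2\big((L+\mu)z-L\mu\big)=1-\tau^2\cos^2\theta-2(1-\tau)\eta z .$$

Now $2(1-\tau)\ge1-\tau^2=X$, so

$$A^2+X\eta z\le\sin^2\theta+X\cos^2\theta .$$

If $\kappa>1$, then $X>0$, and Cauchy–Schwarz yields

$$\big(A+\varepsilon\sqrt{\eta z}\big)^2\le\Big(1+\frac{\varepsilon^2}X\Big)\big(\sin^2\theta+X\cos^2\theta\big)=(\sin\theta+\varepsilon\cos\theta)^2 .$$

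If $\kappa=1$, then $A=0$ and $\eta z=1$, so the same final bound holds. To finish, maximize (4) over $\mathbf v$, add the bound on $\mathbf d$, and use $\sqrt{p/\Gamma}=\|\mathbf r\|/(\rho\sqrt G)$. □

## D Proof of Theorem 2 and Corollary 1

**The instances.** Fix $\vartheta\in[0,\theta]$, and let $n:=G-B$ and $\sigma^2:=(L+\mu)/2$. Take $\mathbf y=(\mathbf w,\boldsymbol\omega)\in\mathbb R^n\times\mathbb R^B$ and $\mathbf y_0=\mathbf 0$. All nodes have the same upper-level objective. There are $n$ *common* nodes and two groups, $+$ and $-$, of $B$ nodes each. Their scalar residuals are

$$r_k=\sigma\cos\vartheta\;w_k-\rho\quad(k\le n),\qquad r_j^\pm=\frac{\sigma\sin\vartheta}{\sqrt{nB}}\sum_{k=1}^nw_k\pm\sigma\omega_j+\rho\quad(j\le B).$$

In instance $\pm$, the good nodes are the common nodes and group $\pm$. Every node follows the protocol with its own residual. The iterates and the output therefore have the same distribution in both instances.

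**The assumptions.** Assumptions 1 and 3 are immediate. Let $\mathbf 1_n$ and $\mathbf 1_B$ denote the positive constant vectors of unit norm. The Jacobian is square, and

$$J^\top J=\sigma^2\begin{pmatrix}\cos^2\vartheta\,I+\sin^2\vartheta\,\mathbf 1_n\mathbf 1_n^\top&\pm\sin\vartheta\,\mathbf 1_n\mathbf 1_B^\top\\ \pm\sin\vartheta\,\mathbf 1_B\mathbf 1_n^\top&I\end{pmatrix}.$$

Its eigenvalues are among $\sigma^2(1\pm\sin\vartheta)$, $\sigma^2\cos^2\vartheta$ and $\sigma^2$. They all lie in $[\sigma^2(1-\sin\theta),\sigma^2(1+\sin\theta)]=[\mu,L]$, so Assumption 2 holds. The minimum of $g$ is zero, and hence $p=\Gamma p_2$.

**The bound.** Fix any $\mathbf y$, and put

$$b:=\frac{\sigma\cos\vartheta}{\rho n}\sum_kw_k,\qquad M:=\tan\vartheta\sqrt{n/B}=\tan\vartheta\cot\varphi .$$

The mean of the common residuals is $\rho(b-1)$. The mean of $r_j^+$ and $r_j^-$ is $\rho(1+bM)$. Let $p_s^\pm$ be the value of $p_s$ in instance $\pm$. For $s\ge1$, Jensen's inequality gives

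$$\tfrac12(p_s^++p_s^-)\ge(1-a)|1-b|^s+a|1+bM|^s . \tag{5}$$

For $s=2$, the right side is the squared norm of $\big((1-b)\cos\varphi,\ (1+bM)\sin\varphi\big)$. The inner product of this vector with the unit vector $(\sin\vartheta,\cos\vartheta)$ equals $\sin(\vartheta+\varphi)$ for every $b$. Hence

$$\tfrac12(p_2^++p_2^-)\ge\sin^2(\vartheta+\varphi)\quad\text{at every point.}$$

Choose $\vartheta=\min\{\theta,\pi/2-\varphi\}$. Take the expectation at the output, or of the average over $R$ iterates. One of the two instances then satisfies Theorem 2. □

If $\vartheta=\theta$ and all common nodes are fitted, then $b=1$. In that case (5) with $s=2$ is at least $(1-a)\tan^2\theta$, which is the last column in Sec. 4.

**Corollary 1.** We have $\kappa^{-1/2}\le\cos\theta\le2\kappa^{-1/2}$ and $1/\kappa\le1-\sin\theta\le2/\kappa$. The upper bound follows from Theorem 1 by letting $T\to\infty$.

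For the lower bound, first suppose $\theta+\varphi\ge\pi/2$. Then Theorem 2 gives $\sqrt{V/\Gamma}\ge1\ge\sin\theta+1/\kappa$. Otherwise, concavity and nonnegativity of the cosine on $[0,\pi/2]$ give

$$\sin(\theta+\varphi)-\sin\theta=\int_\theta^{\theta+\varphi}\cos t\,dt\ge\frac{\varphi\cos\theta}2\ge\frac12\sqrt{\frac a\kappa}. \qquad\square$$

## E Proof of Theorem 3

In this section, $J$ stacks the rows reported by all nodes, $K=JJ^\top$, and $\mathbf r$ denotes the reported initial residuals. A set as a subscript denotes restriction to those nodes. Vectors are padded with zeros when needed. Define

$$\Phi(\mathbf q,\boldsymbol\nu):=\|\mathbf q\|^2-2\mathbf q^\top K\boldsymbol\nu+\boldsymbol\nu^\top\big((L+\mu)K-L\mu I\big)\boldsymbol\nu .$$

Suppose $K_{\mathcal T}$ has spectrum in $[\mu,L]$, and let $Q_{\mathcal T}$ and $D_{\mathcal T}$ be the matrices that Lemma 3 associates with it. For $\mathbf q$ and $\boldsymbol\nu$ supported on $\mathcal T$,

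$$\Phi(\mathbf q,\boldsymbol\nu)=\|\mathbf q-K_{\mathcal T}\boldsymbol\nu\|^2+\boldsymbol\nu^\top D_{\mathcal T}\boldsymbol\nu . \tag{6}$$

On such pairs, $\sqrt\Phi$ is therefore a seminorm, with

$$\sqrt{\Phi(\mathbf q,\mathbf 0)}=\|\mathbf q\|,\qquad \mu\|\boldsymbol\nu\|\le\sqrt{\Phi(\mathbf 0,\boldsymbol\nu)}\le L\|\boldsymbol\nu\|. \tag{7}$$

Among vectors supported on $\mathcal S$, the function $\Phi(\mathbf r_{\mathcal S},\cdot)$ is minimized by $\boldsymbol\nu^*:=Q_{\mathcal S}^{-1}K_{\mathcal S}\mathbf r_{\mathcal S}$. Its minimum is $2G\,\Psi(\mathcal S)$.

**Part (i).** We drop the subscript $\mathcal S$. Choose a unit vector $\mathbf c$ with $D^{1/2}\boldsymbol\nu^*=\|D^{1/2}\boldsymbol\nu^*\|\,\mathbf c$. Put

$$\mathbf h:=D^{1/2}\mathbf c,\qquad h_0:=\mathbf c^\top\big((L+\mu)I-K\big)\mathbf c,\qquad \hat K:=\begin{pmatrix}K&\mathbf h\\ \mathbf h^\top&h_0\end{pmatrix}.$$

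The matrix $\hat K$ is the compression of the block matrix in Lemma 3 by the isometry $(\mathbf v,t)\mapsto(\mathbf v,t\mathbf c)$. Its spectrum thus lies in $[\mu,L]$. In particular, $\gamma^2:=h_0-\mathbf h^\top K^{-1}\mathbf h>0$.

Add a parameter $\omega$, initially zero, and two nodes with residuals

$$r^\pm=\mathbf h^\top K^{-1}J(\mathbf y-\mathbf y_0)\pm\gamma\omega .$$

Either node together with $\mathcal S$ has kernel $\hat K$. Add $G-|\mathcal S|-1$ more good nodes. Each has as its residual $\sqrt\mu$ times a new parameter of its own, initially zero. Finally, add $B-1$ silent Byzantine nodes.

In instance $\pm$, node $\pm$ is good and node $\mp$ is Byzantine. Both nodes follow the protocol, so the two instances are indistinguishable.

For any output, define $\boldsymbol\nu$ by $J(\mathbf y-\mathbf y_0)=-K\boldsymbol\nu$. The average of $2Gp$ over the two instances is at least

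$$\|\mathbf r-K\boldsymbol\nu\|^2+(\mathbf h^\top\boldsymbol\nu)^2 .$$

The choice of $\mathbf c$ gives $\mathbf h\mathbf h^\top\boldsymbol\nu^*=D\boldsymbol\nu^*$. Hence this convex function has gradient $2(Q\boldsymbol\nu^*-K\mathbf r)=\mathbf 0$ at $\boldsymbol\nu^*$. By (6), its value there is $\Phi(\mathbf r,\boldsymbol\nu^*)=2G\,\Psi(\mathcal S)$. Taking expectations proves (i).

**Part (ii).** The server outputs $\mathbf y_0-J_{\mathcal S}^\top\boldsymbol\nu^*$. Since $\mathbf r_{\mathcal G}=\mathbf r_{\mathcal S}$, equation (6) with $\mathcal T=\mathcal G$ gives

$$2Gp=\|\mathbf r_{\mathcal G}-K_{\mathcal G}\boldsymbol\nu^*\|^2\le\Phi(\mathbf r_{\mathcal S},\boldsymbol\nu^*)=2G\,\Psi(\mathcal S).$$

**Part (iii).** The server finds a set $\mathcal H$ of $G$ nodes whose reports satisfy Assumptions 1 and 2. Such a set exists, because $\mathcal G$ is one. Let $m:=\lceil a^{-1/2}\rceil\le2a^{-1/2}$, and let $\mathcal T_1$ be $\mathcal H$ with any one node removed.

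For $j\ge1$, let $\boldsymbol\nu^j$ minimize $\Phi(\mathbf r_{\mathcal H},\cdot)$ among vectors supported on $\mathcal T_j$. Obtain $\mathcal T_{j+1}$ by removing the $B$ nodes with the largest $\|\boldsymbol\nu_k^j\|$, or all nodes if fewer remain. Let $E_j$ be the sum of $\|\boldsymbol\nu_k^j\|^2$ over the removed nodes. First-order optimality and (7) give

$$\Phi(\mathbf r_{\mathcal H},\boldsymbol\nu^{j+1})-\Phi(\mathbf r_{\mathcal H},\boldsymbol\nu^j)=\Phi(\mathbf 0,\boldsymbol\nu^{j+1}-\boldsymbol\nu^j)\ge\mu^2E_j .$$

All these minimum values lie in $[0,\rho^2G]$. Hence some $j\le m$ has $E_j\le\rho^2G/(\mu^2m)$. The server takes $\boldsymbol\nu:=\boldsymbol\nu^j$ for such a $j$ and outputs $\mathbf y_0-J_{\mathcal H}^\top\boldsymbol\nu$.

Let $\mathcal S:=\mathcal T_j\cap\mathcal G$, so that $\boldsymbol\nu=\boldsymbol\nu_{\mathcal S}+\boldsymbol\nu_{\mathcal B}$. We have

$$1\le|\mathcal G\setminus\mathcal S|=|\mathcal H\setminus\mathcal S|\le1+mB\le4\sqrt a\,G .$$

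Put $\delta:=a^{1/4}\rho\sqrt G$. Then $\|\mathbf r_{\mathcal G\setminus\mathcal S}\|$ and $\|\mathbf r_{\mathcal H\setminus\mathcal S}\|$ are at most $2\delta$, and $L\|\boldsymbol\nu_{\mathcal B}\|\le L\sqrt{E_j}\le\kappa\delta$. Also $\|J_{\mathcal G}J_{\mathcal H}^\top\|\le L$. Applying (6) and (7), first on $\mathcal G$ and then on $\mathcal H$, we get

$$\begin{aligned}\sqrt{2Gp}&\le\|\mathbf r_{\mathcal G}-K_{\mathcal G}\boldsymbol\nu_{\mathcal S}\|+\kappa\delta\\ &\le\sqrt{\Phi(\mathbf r_{\mathcal S},\boldsymbol\nu_{\mathcal S})}+(2+\kappa)\delta\\ &\le\sqrt{\Phi(\mathbf r_{\mathcal H},\boldsymbol\nu)}+(4+2\kappa)\delta\\ &\overset{(a)}{\le}\sqrt{\Phi(\mathbf r_{\mathcal H},\boldsymbol\nu^*)}+(4+2\kappa)\delta\\ &\le\sqrt{2G\,\Psi(\mathcal S)}+(6+2\kappa)\delta ,\end{aligned}$$

where $(a)$ holds because $\boldsymbol\nu^*$ is supported on $\mathcal S\subseteq\mathcal T_j$. Dividing by $\sqrt{2G}$ and using $6+2\kappa\le8\kappa$ proves (iii). □

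## F Proof of Theorem 4

Returning the starting point shows that $V_s\le1$ for every $s$.

**Upper bound for $s<2$.** The nodes report their residual maps. The server finds a set $\mathcal H$ of $G$ nodes whose reports satisfy Assumptions 1–3. By Lemma 1, these reports have a common zero $\hat{\mathbf y}\in\mathcal Y$, which the server outputs.

At most $B$ good nodes lie outside $\mathcal H$. Since $\mathbf r$ is $\sqrt L$-Lipschitz on $\mathcal Y$, their stacked residual has norm at most $\rho\sqrt B+\rho\sqrt{\kappa G}\le2\rho\sqrt{\kappa G}$. All other good residuals vanish. Hölder's inequality gives

$$p_s\le\frac1G\,B^{1-s/2}(4\kappa G)^{s/2}\le4\kappa^{s/2}a^{1-s/2}.$$

**Lower bound for $s<2$.** Use (5) with $\vartheta=\theta$. For $\kappa\ge2$ we have $\tan\theta\ge\sqrt\kappa/4$. Together with $a\le1/2$, this gives $M/2\ge\sqrt{\kappa/(128a)}$. If $b\le1/2$, the first term of (5) is at least $1/8$. If $b>1/2$, the second term is at least $a(M/2)^s\ge\kappa^{s/2}a^{1-s/2}/128$.

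**The limits.** For $s<2$, the limit follows from the upper bound. For $s=2$, it follows from Theorems 1 and 2, since $p=\Gamma p_2$ in both proofs.

For $s>2$, use the instances of Sec. D with $\vartheta=\theta$ and one node in each group. Keep the other $B-1$ Byzantine nodes silent. Then (5) holds with $a$ replaced by $1/G$ and with $M=\tan\theta\sqrt{G-1}$.

Let $b_0:=G^{1/s}/M$. Since $a\to0$ forces $G\to\infty$, we have $b_0\to0$. If $b>b_0$, the second term of (5) is at least $1$. If $b\le b_0<1$, the first term is at least $(1-1/G)(1-b_0)^s$, which tends to $1$. Hence $V_s\to1$. □
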